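\documentclass[a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\walk}[1]{\mathsf{W}[#1]}
\newcommand{\wl}[1]{\mathsf{#1\text{-}WL}}
\newcommand{\MLP}{\mathsf{MLP}}
\newcommand{\ReLU}{\mathsf{ReLU}}
\newcommand{\ldbl}{\{\!\!\{}
\newcommand{\rdbl}{\}\!\!\}}

\title{Walk Refinement as a Product of Scalar Matrices:\\ A Short Proof for Walk Message Passing Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
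Geerts (2020) proved that $\ell$-walk message passing neural networks (MPNNs) have exactly the expressive power of the $\ell$-walk refinement procedure $\walk{\ell}$, which for $\ell=2$ is the two-dimensional Weisfeiler-Leman test. His simulation of $\walk{\ell}$ uses different constructions for countable and for real labels, and the second one rests on multi-symmetric polynomials. We replace both by one explicit layer, a product of $\ell$ matrices with scalar entries. The digits of an entry of this product count the walks whose labels lie in given rational boxes. Its correctness needs only the uniqueness of digit expansions.

The same layer gives short proofs of Geerts' results on second-order graph neural networks. It is discontinuous, as the model allows. A separate short argument shows that continuous message functions also suffice, in a dimension that does not grow with the number of rounds.
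\end{abstract}

\section{Introduction}
Message passing neural networks (MPNNs) \citep{gilmer} separate the same vertices as the one-dimensional Weisfeiler-Leman test $\wl{1}$ \citep{morris,xu}. To reach the stronger test $\wl{2}$, \citet{maron} attach features to pairs of vertices and multiply matrices in each layer. \citet{geerts} placed such graph neural networks (GNNs) in a general model, the $\ell$-walk MPNNs, in which a pair $(i,j)$ sums messages over all walks of length $\ell$ from $i$ to $j$. His main result is that these networks match, round for round, the procedure $\walk{\ell}$ of \citet{lichter}.

The substantial half of this result is the simulation of $\walk{\ell}$, where a sum has to determine a multiset of label sequences. For countable labels, Geerts follows \citet{xu} and reserves one digit of an integer for each sequence. Real labels are too numerous for this. For them he follows \citet{maron} and invokes the theorem that multi-symmetric power sums determine a multiset of vectors. The feature dimension then grows rapidly with each round, and he asks whether it can be kept constant. Further constructions are needed for his learnable architectures.

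Other tools have since been applied to this problem. For $\wl{1}$ and countably many labels, \citet{amir} obtain scalar features with analytic activations, and \citet{bravo} give a simple proof based on linear independence over $\Qb$. For $\wl{2}$ and real labels, \citet{hordan} obtain a dimension independent of the number of rounds, using the finite witness theorem of \citet{amir} and hence subanalytic geometry. Without continuity, \citet{wagstaff} show that scalar sums can encode all finite sets of reals. A Hamel basis does the same for multisets. This is quick, but it uses the axiom of choice, and it provides neither a formula nor a matrix product.

Our observation is that the digit argument already works for real labels. One reserves digits for rational boxes instead of labels: there are only countably many boxes, and they still isolate each point of a finite set. This leads to the following.
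\begin{enumerate}
\item We prove the matching theorem with a single construction, for countable and real labels alike (Proposition~\ref{prop:digits}). It is explicit, is the same in every round, and is a product of $\ell$ matrices. Its features are scalars, which answers Geerts' question on the dimension within his model.
\item We derive all his simulations by learnable GNNs from this construction. No approximation argument is needed, and the bias of the ReLU network can be taken to be $1$.
\item As a supplement, we give a simulation with continuous message functions in dimension $2n^2s_0+1$, for $n$ vertices and labels in $\Rb^{s_0}$. Nothing else depends on it.
\end{enumerate}

The ingredients have a history. Storing multiplicities as digits is the method of \citet{zaheer} and \citet{xu}. Sparse series that give explicit continuum-sized independent sets of reals go back to \citet{neumann}, and coding a real by a series indexed by the rationals below it is a folklore variant. Viewing a $\wl{2}$ round as a product of matrices of variables is due to Weisfeiler and Leman \citep[see][]{weisfeiler}, and \citet{skresanov} substitutes random numbers for the variables of the left and right factor. We combine these ideas into one substitution that works for all real labels at once.

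\paragraph{Organisation of the paper.}
Sections~\ref{sec:prelim} and~\ref{sec:mpnn} contain the definitions and the theorem. Its two halves are proved in Sections~\ref{sec:upper} and~\ref{sec:digits}. Section~\ref{sec:cont} treats continuous messages, Section~\ref{sec:gnn} treats GNNs, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\ldots,n\}$ and use $\ldbl\,\rdbl$ for multisets. Throughout, $n\geq1$ and $\ell\geq2$ are fixed, and $m:=n^{\ell-1}$.

\paragraph{Labelled graphs.}
A graph has vertex set $[n]$ and is given by a map $\eta:[n]^2\to\Rb^{s_0}$. Non-edges carry a reserved label, and a countable set of labels is identified with a subset of $\Nb\subseteq\Rb$. To compare pairs within one graph and across graphs at the same time, we work with a collection $\Gc$ of such graphs, possibly just one. A \emph{pair} $e=(i,j)$ is a pair of vertices of a specified graph in $\Gc$, and a \emph{labelling} is a function on all pairs. As usual, we assume that no value of $\eta$ occurs both on a loop $(i,i)$ and on a non-loop. This is used only in Section~\ref{sec:upper}.

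\paragraph{Refinements of labellings.}
We write $\chi\sqsubseteq\chi'$, and say that $\chi$ \emph{refines} $\chi'$, if $\chi(e)=\chi(e')$ implies $\chi'(e)=\chi'(e')$. We write $\chi\equiv\chi'$ if each refines the other. A labelling $\chi$ gives rise to a labelling $S_\chi$ by multisets of $m$ tuples:
\[
S_\chi(i,j):=\ldbl\,(\chi(i,i_1),\chi(i_1,i_2),\ldots,\chi(i_{\ell-1},j))\mid i_1,\ldots,i_{\ell-1}\in[n]\,\rdbl .
\]
If $\chi\sqsubseteq\chi'$, then $\chi'=f\circ\chi$ for some $f$, and applying $f$ to all entries of $S_\chi(e)$ gives $S_{\chi'}(e)$. Thus
\begin{equation}\label{eq:mono}
\chi\sqsubseteq\chi'\ \Longrightarrow\ S_\chi\sqsubseteq S_{\chi'} .
\end{equation}
The procedure $\walk{\ell}$ produces the labellings $\omega^{(0)}:=\eta$ and $\omega^{(t)}:=S_{\omega^{(t-1)}}$. We omit the customary injective hash function, which only renames labels. The procedure $\walk{2}$ is $\wl{2}$.

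\paragraph{Labellings and matrices.}
For a real-valued function $f$ on labels, $f(\chi)$ denotes the $n\times n$ matrix with entries $f(\chi(i,j))$, one matrix for each graph. By the definition of matrix multiplication,
\begin{equation}\label{eq:product}
\bigl(f_1(\chi)\cdots f_\ell(\chi)\bigr)_e=\sum_{\bx\in S_\chi(e)}f_1(x_1)\cdots f_\ell(x_\ell),
\end{equation}
where $\bx=(x_1,\ldots,x_\ell)$ and the sum respects multiplicities.

\section{Walk Message Passing Neural Networks}\label{sec:mpnn}
An \emph{$\ell$-walk MPNN} \citep{geerts} consists of arbitrary functions $\textsc{Msg}^{(t)}:(\Rb^{s_{t-1}})^\ell\to\Rb^{s'_t}$ and $\textsc{Upd}^{(t)}:\Rb^{s_{t-1}}\times\Rb^{s'_t}\to\Rb^{s_t}$, for $t\geq1$. It computes the labellings $\mu^{(0)}:=\eta$ and
\[
\mu^{(t)}(e):=\textsc{Upd}^{(t)}\Bigl(\mu^{(t-1)}(e),\ \sum_{\bx\in S_{\mu^{(t-1)}}(e)}\textsc{Msg}^{(t)}(\bx)\Bigr).
\]
We say that it \emph{simulates} $\walk{\ell}$ if $\mu^{(t)}\equiv\omega^{(t)}$ for all $t\geq0$ and all collections $\Gc$. Part~(i) of the next theorem is Proposition~4.1 of \citet{geerts}. Part~(ii) contains his Propositions~5.1 and~5.2.

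\begin{theorem}\label{thm:main}
Let $n\geq 1$, $\ell\geq2$ and $s_0\geq 1$.
\begin{enumerate}
\item[(i)] Every $\ell$-walk MPNN satisfies $\omega^{(t)}\sqsubseteq\mu^{(t)}$ for all $t\geq0$.
\item[(ii)] Some $\ell$-walk MPNN simulates $\walk{\ell}$ on all $n$-vertex graphs with labels in $\Rb^{s_0}$. It can be chosen with $s_t=1$ for all $t\geq1$.
\end{enumerate}
\end{theorem}

\section{Upper bound on the expressive power}\label{sec:upper}
This half is the standard induction of \citet{morris} and \citet{xu}, together with the loop argument of \citet{lichter}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We show by induction that $\omega^{(t)}$ refines both $\eta$ and $\mu^{(t)}$. For $t=0$ the three coincide. Let $t\geq1$. Since $\omega^{(t-1)}\sqsubseteq\eta$, the labels of $\omega^{(t-1)}$ tell loops from non-loops. Exactly one tuple of $\omega^{(t)}(i,j)$ ends in $\ell-1$ loop labels. It comes from the walk $(i,j,\ldots,j)$, so its first entry is $\omega^{(t-1)}(i,j)$. Hence $\omega^{(t)}$ refines $\omega^{(t-1)}$, and with it $\eta$ and $\mu^{(t-1)}$. By~\eqref{eq:mono} it also refines $S_{\mu^{(t-1)}}$. The last two labellings determine $\mu^{(t)}$.
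\end{proof}

\begin{remark}
The comparison with $\wl{2}$ is due to \citet[Lemmas 3 and 4]{lichter}, and we recall the reason. Cutting walks at their midpoint shows that $r$ rounds of $\wl{2}$ determine the multiset of label sequences along walks of length $2^r$. Shorter walks are recovered as those that end in loops. So $\lceil\log_2\ell\rceil$ rounds of $\wl{2}$ refine one round of $\walk{\ell}$, which in turn refines one round of $\wl{2}$. By Theorem~\ref{thm:main}, longer walks can therefore save rounds but separate nothing new.\qed
\end{remark}

\section{Lower bound on the expressive power}
\subsection{Simulating $\walk{\ell}$: Countable and uncountable case}\label{sec:digits}
Let $B_1,B_2,\ldots$ list all open boxes with rational corners in the spaces $\Rb,\Rb^2,\ldots$, and let $b:=m+2$. For $p\in[\ell]$ and a real vector $x$, put
\[
\varphi_p(x):=\sum_{k\,:\,x\in B_k}b^{-2^{\ell k+p}} .
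\]
The series converges to a positive number.

\begin{proposition}\label{prop:digits}
Every labelling $\chi$ with values in some $\Rb^s$ satisfies $\varphi_1(\chi)\cdots\varphi_\ell(\chi)\equiv S_\chi$.
\end{proposition}
\begin{proof}
For $\bk=(k_1,\ldots,k_\ell)$, let $N_\bk(e)$ be the number of tuples of $S_\chi(e)$ that lie in $B_{k_1}\times\cdots\times B_{k_\ell}$. Multiplying out the non-negative series in~\eqref{eq:product} gives
\[
\bigl(\varphi_1(\chi)\cdots\varphi_\ell(\chi)\bigr)_e=\sum_{\bk}N_\bk(e)\,b^{-r(\bk)},
\qquad r(\bk):=2^{\ell k_1+1}+\cdots+2^{\ell k_\ell+\ell}.
\]
The numbers $\ell k_p+p$ lie in different classes modulo $\ell$, so the binary expansion of $r(\bk)$ determines $\bk$. The sum is therefore a base-$b$ expansion with the $N_\bk(e)$ as digits. These digits are at most $m=b-2$, so the expansion is unique.

Suppose that the entries at $e$ and $e'$ are equal. Then $N_\bk(e)=N_\bk(e')$ for all $\bk$. Given a tuple $\bx$, choose each $B_{k_p}$ to contain $x_p$ and none of the finitely many other labels occurring in $S_\chi(e)$ or $S_\chi(e')$. Then $N_\bk(e)$ and $N_\bk(e')$ are the multiplicities of $\bx$ in these two multisets. Hence $S_\chi(e)=S_\chi(e')$. The converse is clear from~\eqref{eq:product}.
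\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
In every round take $\textsc{Msg}(\bx):=\varphi_1(x_1)\cdots\varphi_\ell(x_\ell)$ and $\textsc{Upd}(u,v):=v$, so that
\begin{equation}\label{eq:layer}
\mu^{(t)}=\varphi_1(\mu^{(t-1)})\cdots\varphi_\ell(\mu^{(t-1)}).
\end{equation}
If $\mu^{(t-1)}\equiv\omega^{(t-1)}$, then Proposition~\ref{prop:digits} and~\eqref{eq:mono} give $\mu^{(t)}\equiv S_{\mu^{(t-1)}}\equiv S_{\omega^{(t-1)}}=\omega^{(t)}$.
\end{proof}

\begin{remark}
Labels in $\Nb$ can be kept in $\Nb$: they give only countably many possible sums, and $\textsc{Upd}$ may number these injectively. To compare whole graphs, sum the function $x\mapsto\sum_{k:x\in B_k}(n^2+2)^{-k}$ over the $n^2$ final labels. By the same digit argument, this read-out determines their multiset.\qed
\end{remark}

\subsection{Simulating $\walk{\ell}$: Continuous messages}\label{sec:cont}
The proof of Theorem~\ref{thm:main} is complete. The functions $\varphi_p$ are discontinuous, which is to be expected, since a continuous sum encoding of all $m$-element sets of reals needs at least $m$ dimensions \citep{wagstaff}. Geerts' polynomial messages are continuous, and we now show that this property can be kept too.

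The use of parallel generic channels, and their number, come from \citet{amir} and, for $\ell=2$, \citet{hordan}. In place of their finite witness theorem we use a basic fact on transcendence degree: an algebraic extension of a field generated over $\Qb$ by $k$ numbers contains no $k+1$ algebraically independent numbers \citep[Chapter VIII, \S1]{lang}.

\begin{proposition}
Let $d:=2n^2s_0$. Some $\ell$-walk MPNN with continuous message and update functions, and with $s_t=d+1$ for all $t\geq1$, simulates $\walk{\ell}$. In each round, each coordinate is a product of $\ell$ matrices.
\end{proposition}
\begin{proof}
A \emph{channel} has positive parameters $y=(y_1,\ldots,y_{s_0})$ and $z_{t,p}$, for $t\geq1$ and $p\in[\ell]$. It computes the non-negative labellings
\[
\alpha^{(0)}(e):=\|\eta(e)-y\|^2,\qquad
\alpha^{(t)}(e):=\sum_{\bx\in S_{\alpha^{(t-1)}}(e)}\ \prod_{p=1}^{\ell}\frac{1}{z_{t,p}+|x_p|}.
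\]
We run $d+1$ channels in parallel and absorb $\alpha^{(0)}$ into the first message function. We choose all parameters jointly algebraically independent over $\Qb$. This can be done one at a time, because only countably many reals are algebraic over a countable field. By~\eqref{eq:mono}, $\omega^{(t)}\sqsubseteq\alpha^{(t)}$ in every channel. It thus suffices to find, for any two graphs, one channel with $\alpha^{(t)}\equiv\omega^{(t)}$ on these graphs for all $t$.

Let $K$ be the field generated by the $d$ coordinates of their labels. The parameters of some channel are algebraically independent over $K$. Otherwise, for large $r$, each channel has among its first $r$ parameters one that is algebraic over $K$ and the other $r-1$. Then $(d+1)r$ independent numbers are algebraic over a field generated by $d+(d+1)(r-1)=(d+1)r-1$ numbers, which is impossible.

Consider such a channel. We have $\alpha^{(0)}\equiv\eta$, since $\|x-y\|^2-\|x'-y\|^2$ is a non-zero polynomial in $y$ over $K$ for distinct labels $x,x'$. For $t\geq 1$, let $F$ be the finite set of values of $\alpha^{(t-1)}$ on the two graphs. These values are rational over $K$ in earlier parameters, so $z_{t,1},\ldots,z_{t,\ell}$ are algebraically independent over $K(F)$. Suppose $\alpha^{(t)}(e)=\alpha^{(t)}(e')$, and let $\delta_\bx$ be the multiplicity of $\bx$ in $S_{\alpha^{(t-1)}}(e)$ minus that in $S_{\alpha^{(t-1)}}(e')$. Clearing denominators shows that the polynomial
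\[
\sum_{\bx\in F^\ell}\delta_\bx\prod_{p=1}^{\ell}\ \prod_{u\in F\setminus\{x_p\}}(Z_p+u)
\]
vanishes at $(z_{t,1},\ldots,z_{t,\ell})$, and is therefore zero. Its value at $-\bx$ is a non-zero multiple of $\delta_\bx$, so all $\delta_\bx$ vanish. Thus $\alpha^{(t)}\equiv S_{\alpha^{(t-1)}}$, and $\alpha^{(t)}\equiv\omega^{(t)}$ follows by induction.
\end{proof}

\section{Simulation of $\walk{\ell}$ by graph neural networks}\label{sec:gnn}
We now deduce Propositions~6.1--6.3 of \citet{geerts} from Proposition~\ref{prop:digits}. Every architecture below is an $\ell$-walk MPNN, so Theorem~\ref{thm:main}(i) supplies the upper bounds. We write $\bA^{(t)}$ for the labelling after layer $t$, with $\bA^{(0)}=\eta$ unless stated otherwise. The symbol $\sum_\bx$ denotes the sum over $\bx\in S_{\bA^{(t-1)}}(e)$.

\subsection{Simulating $\walk{\ell}$ on a single graph}
The first architecture is
\begin{equation}\label{eq:relu}
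\bA^{(t)}(e)_s:=\ReLU\Bigl(\sum_\bx W^{(t)}_s(x_1,\ldots,x_\ell)-q\Bigr),\qquad s\in[s_t],
\end{equation}
where $q\in\Rb$ and each $W_s^{(t)}$ is an $\ell$-linear form, that is, a weight tensor. The triangular pattern in the proof below is taken from \citet{morris} and \citet{geerts}.

\begin{proposition}
Fix a graph whose distinct labels are linearly independent, and let $q=1$. There are weights in~\eqref{eq:relu} such that, for all $t\geq1$, we have $\bA^{(t)}\equiv\omega^{(t)}$ and $s_t\leq n^2$, and the distinct labels of $\bA^{(t)}$ are linearly independent.
\end{proposition}
\begin{proof}
By induction, $\bA^{(t-1)}\equiv\omega^{(t-1)}$ and its distinct labels are linearly independent. So there are linear forms $\lambda_p$ that agree with $\varphi_p$ on these labels. By Proposition~\ref{prop:digits} and~\eqref{eq:mono}, the positive matrix $\lambda_1(\bA^{(t-1)})\cdots\lambda_\ell(\bA^{(t-1)})$ is equivalent to $\omega^{(t)}$. Let $v_1<\cdots<v_{s_t}$ be its distinct entries. Choose thresholds $u_s$ with $0<u_1<v_1<u_2<v_2<\cdots<u_{s_t}<v_{s_t}$, and put $W^{(t)}_s(\bx):=\lambda_1(x_1)\cdots\lambda_\ell(x_\ell)/u_s$. A pair with entry $v_k$ receives the vector $(\ReLU(v_k/u_s-1))_s$, which is non-zero exactly in the positions $s\leq k$. These vectors form a non-singular triangular matrix, so they are distinct and linearly independent.
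\end{proof}

\subsection{Simulating $\walk{\ell}$ on a collection of graphs}
The remaining architectures use multi layer perceptrons (MLPs), with separate parameters in each layer:
\begin{align}
\bA^{(t)}(e)&:=\textstyle\sum_\bx\MLP(x_1,\ldots,x_\ell),\label{eq:a}\\
\bA^{(t)}(e)&:=\textstyle\sum_\bx\MLP_0\bigl(\MLP_1(x_1)\cdots\MLP_\ell(x_\ell)\bigr),\label{eq:b}\\
\bA^{(t)}(e)&:=\textstyle\MLP_1\bigl(\sum_\bx\MLP_0\bigl((x_1)_1\cdots(x_\ell)_\ell\bigr)\bigr),\label{eq:c}\\
\bA^{(t)}(e)_s&:=\textstyle\sum_\bx\MLP_1(x_1)_s\cdots\MLP_\ell(x_\ell)_s,\qquad s\in[s_t].\label{eq:d}
\end{align}
In~\eqref{eq:a} and~\eqref{eq:b} the features are scalars. In~\eqref{eq:c} they lie in $\Rb^\ell$, and $\bA^{(0)}(e)_p:=\pi_p^{\eta(e)}$ with $\pi_p$ the $p$th prime. For $\ell=2$, the layer~\eqref{eq:d} is the matrix multiplication layer of \citet{maron}.

\begin{proposition}
Let $\Gamma$ be a finite subset of $\Nb$ for \eqref{eq:a}--\eqref{eq:c}, or of $\Rb^{s_0}$ for~\eqref{eq:d}. Each architecture has parameters such that $\bA^{(t)}\equiv\omega^{(t)}$ for all $t$ and all $n$-vertex graphs with labels in $\Gamma$. In~\eqref{eq:d} one can take $s_t=1$ for all $t\geq 1$.
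\end{proposition}
\begin{proof}
An MLP with one hidden ReLU layer can take any prescribed values on a finite set: map the set injectively to $\Rb$ by a linear form, and interpolate piecewise linearly.\footnote{Exact interpolation on finite sets is also possible with any continuous non-polynomial activation \citep[Theorem~5.1]{pinkus}.} There are only finitely many graphs to consider. So, fixing the MLPs in the order of their evaluation, we can let each of them compute any function we like on the inputs it receives.

In~\eqref{eq:a}, let the MLP compute $\varphi_1(x_1)\cdots\varphi_\ell(x_\ell)$. In~\eqref{eq:b} and~\eqref{eq:d}, let $\MLP_p$ compute $\varphi_p$ for $p\in[\ell]$, and let $\MLP_0$ be the identity. In all three cases $\bA^{(t)}$ is the labelling $\mu^{(t)}$ of~\eqref{eq:layer}.

In~\eqref{eq:c}, let $\MLP_1$ compute $\Phi:=(\varphi_1,\ldots,\varphi_\ell)$. This map is injective, since the digits of $\varphi_1(x)$ list the boxes that contain $x$. In the first layer let $\MLP_0$ send $\prod_p\pi_p^{a_p}$ to $\prod_p\varphi_p(a_p)$, which is well defined by unique factorisation. In later layers let it be the identity. Then $\bA^{(0)}\equiv\eta$, and $\bA^{(t)}=\Phi\circ\mu^{(t)}\equiv\omega^{(t)}$ for $t\geq1$.
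\end{proof}

\section{Conclusion}\label{sec:concl}
One round of $\walk{\ell}$ on real-labelled graphs is captured by a single product of $\ell$ scalar matrices, whose digits count walks through rational boxes. This yields the matching theorem for walk MPNNs and its GNN versions. Like the original results, ours assume exact arithmetic, and they make no claim about numerical stability or training. It would be useful to know the least dimension that continuous message functions require.

\end{document}
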